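# Exact solution of nonnegative QP in matrix multiplication time and an application to ALM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact method is presented for minimizing a strictly convex quadratic function over the nonnegative orthant, which is the subproblem of the proximal augmented Lagrangian method. If the $n\times n$ Hessian has condition number at most $\kappa$, the minimizer is found in an expected $\tilde O(n^\omega+\kappa^2n^2)$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. The bound holds for every real linear term. It needs neither strict complementarity nor a lower bound on the nonzero entries of the solution. For well-conditioned problems, sign constraints therefore add only logarithmic factors to the best known cost of solving one linear system exactly. To our knowledge, no subcubic bound was known for any fixed $\kappa>1$. A deterministic version uses one Cholesky factorization, from which no index is ever removed, and $O(\kappa n^2\log^2(\kappa n))$ further operations. The main result extends to box constraints, $\ell_1$-regularization and strongly monotone linear complementarity problems. In contrast, warm-started homotopy tracking can need exponentially many steps even when $\kappa$ is arbitrarily close to one.

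## 1 Introduction

The subject of this paper is the nonnegative quadratic programming (QP) problem

$$\min\ \{\tfrac12 z^\top Hz+f^\top z \mid z\ge 0\},\tag{1}$$

where $H$ is a symmetric positive definite $n\times n$ matrix, $n\ge2$, and $f\in\mathbb R^n$ is arbitrary. Positive lower and upper bounds on the eigenvalues of $H$ are given, and $\kappa$ denotes their ratio. We want the exact minimizer $z^*$.

Problem (1) occurs in nonnegative least squares, support vector machines and contact mechanics. It is also the inner problem of the proximal augmented Lagrangian method (ALM) [1], where the user controls $\kappa$ through the penalty and proximal parameters. Wang and Yu [2] solve this inner problem exactly by combining an accelerated gradient warm start, homotopy tracking and a Cholesky factor sorted by the size of the variables. Their experiments suggest that an exact solution costs little more than an approximate solution and one factorization. We ask whether some algorithm achieves this on every instance.

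Approximate solutions are cheap. Relative accuracy $\epsilon$ takes $O(\sqrt\kappa\,n^2\log(1/\epsilon))$ operations by accelerated gradients [3], and roughly $n^\omega\log(1/\epsilon)$ by interior-point methods [4]. To guarantee the correct active set, however, one takes $\epsilon$ below the smallest nonzero entry of the primal-dual solution. This entry can be arbitrarily small for real data, and exponentially small in $n$ for small integer data. The resulting bounds are at least cubic.

Pivoting methods are exact, but parametric paths can have exponential length [5, 6]. Cubic bounds are known under special structure such as diagonal dominance [7]. The closest result of this kind is due to Radons [8]. He solves $u=C|u|+q$ at the cost of one Gaussian elimination when $\|C\|_\infty<1/2$, and in some related cases. No bound on $\kappa>1$ implies this norm condition in all dimensions.

A third approach is variable fixing. It was introduced by Tardos [9] for linear programming (LP), extended to strictly convex QP by Granot and Skorin-Kapov [10], and combined with approximate LP solvers by Dadush, Natura and Végh [11]. One solves approximately, certifies that a large variable is positive, eliminates it and repeats. For (1) this may take $n$ rounds, giving $\tilde O(\sqrt\kappa\,n^3)$ or roughly $n^{\omega+1}\log(\kappa n)$ operations. These are the best bounds independent of $f$ that we know how to obtain from earlier work. A recent preprint [12] announces a strongly polynomial LP algorithm, but with exponent 50.

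We show that all $n$ rounds together can be done for about the price of one. Problem (1) can be solved exactly

- deterministically, in $\frac13n^3+O(\kappa n^2\log^2(\kappa n))$ operations (Theorem 1);
- by a randomized algorithm that never errs, in an expected $\tilde O(n^\omega+\kappa^2n^2)$ operations (Theorem 2).

The second bound is $\tilde O(n^\omega)$ whenever $\kappa\le n^{(\omega-2)/2}$. It matches the best known bound for a dense linear system $Hz=b$, which is the case $f=-b-\tau H\mathbf 1$ of (1) for large $\tau$.

We count real arithmetic operations, square roots, comparisons and coin flips. The symbol $\tilde O$ hides powers of $\log(\kappa n)$. The number $\omega\ge2$ is any exponent for which matrix multiplication takes $O(n^\omega)$ operations. One may take $\omega=2.38$, and the preprint [13] announces every $\omega>9/4$. Positive definite matrices can be factored and inverted in $\tilde O(n^\omega)$ operations by block recursion [14].

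Three techniques are combined.

The first is a sparse warm start. The cost of a round is made proportional to the number of undecided variables that are comparable with the largest one. We use a vector form of the Frank–Wolfe-type step of Allen-Zhu et al. [15].

The second is a verification step, in the spirit of safe screening [16], which fixes variables permanently. Each variable is then charged in only logarithmically many rounds, as in Orlin's analysis of minimum-cost flow [17].

The third removes the cubic cost of elimination. The pivot order is revealed one round at a time, so a fast factorization cannot be applied directly. We show that a round needs only constant-factor estimates of distances to the span of the columns already chosen. These distances survive random compression of the rows, and we maintain them in a hierarchy of sketches. Sketches have been used to choose pivots in QR factorization [18, 19], and our rebuilding schedule is the binary counter of Bentley and Saxe [20]. The new point is that a small sketch supports the entire constrained optimization of a round, however small the remaining variables are.

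Section 2 develops the algorithms and proves both theorems. Section 3 gives applications to the ALM and related problems. Section 4 shows that homotopy tracking cannot attain these bounds.

## 2 Exact algorithm for the subproblems of ALM

After scaling $H$ and $f$, the eigenvalues of $H$ lie in $[1/\rho,\rho]$, where $\rho=\sqrt\kappa$. We begin with the optimality conditions. Write $x=(z,s)\in\mathbb R^{2n}$ and $\pi(x)=z^\top s$, and call the coordinates $z_i$ and $s_i$ *partners*. With a Cholesky factorization $H=B^\top B$, put

$$E=[\,B,\ -B^{-\top}],\qquad g=B^{-\top}f .$$

Then $x^*=(z^*,Hz^*+f)$ is the solution of

$$Ex+g=0,\qquad x\ge0,\qquad \pi(x)=0.\tag{2}$$

Since $\|Ex\|^2+2\pi(x)=z^\top Hz+s^\top H^{-1}s$, we also have

$$\rho^{-1}\|x\|^2\le\|Ex\|^2+2\pi(x)\le\rho\|x\|^2\qquad(x\in\mathbb R^{2n}).\tag{3}$$

Except in Section 2.3, only (2) and (3) will be used.

The algorithms enlarge a set $S\subseteq\operatorname{supp}x^*$ of coordinates known to be positive. Their partners vanish in $x^*$. Let $U$ be the set of coordinates that are neither in $S$ nor partners of coordinates in $S$, and let

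$$r=\|x^*_U\|.$$

We identify a subvector with its extension by zeros. For $S'\subseteq S$, $c\in\mathbb R^{2n}$ and $\tau\in\mathbb R$, define

$$d_{S'}(c,\tau)=\operatorname{dist}\,(Ec+\tau g,\ \operatorname{span}E_{S'}),$$

where $E_{S'}$ consists of the columns of $E$ indexed by $S'$.

**Lemma 1.** *Let $S'\subseteq S$, and let $c$ be supported on $(S\setminus S')\cup U$. Then:*

*(i) $\rho^{-1}\|c\|^2\le d_{S'}(c,0)^2+2\pi(c)\le\rho\|c\|^2$;*

*(ii) if $c_U\ge0$, then $\|c_U-x^*_U\|^2\le\rho\,\big(d_{S'}(c,1)^2+2\pi(c)\big)$;*

*(iii) $r^2/\rho\le d_S(0,1)^2\le\rho r^2$.*

*Proof.* If $y$ is supported on $S'$, then $\pi(c+y)=\pi(c)$ and $\|c+y\|\ge\|c\|$. Minimizing the middle term of (3) at $c+y$ over all such $y$ gives (i).

Let $\tilde x$ be $x^*$ with its entries in $S'$ set to zero. By (2), $d_{S'}(c,1)=d_{S'}(c-\tilde x,0)$. Only pairs of partners inside $U$ contribute to $\pi(c-\tilde x)$. On these pairs $c$ and $\tilde x$ are nonnegative, and $\pi(\tilde x)=0$. Hence $\pi(c-\tilde x)\le\pi(c)$, and (ii) follows from (i) applied to $c-\tilde x$.

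Finally, $d_S(0,1)=d_S(x^*_U,0)$ and $\pi(x^*_U)=0$, so (i) gives (iii). ∎

### 2.1 Warm start

Let $R$ and $U$ be disjoint index sets. Let $\mathcal C$ be the set of vectors supported on $R\cup U$ that are nonnegative on $U$. Let $\mathcal C_k$ consist of those with at most $k$ nonzero entries in $U$. Consider a quadratic function

$$\Phi(x+c)=\Phi(x)+\nabla\Phi(x)^\top c+q(c).$$

Given $\alpha>0$, $0<\theta\le1$ and $x^{(0)}$ supported on $R$, iterate for $t=0,\dots,T-1$:

$$\begin{aligned}v^{(t)}&\in\arg\min_{v\in\mathcal C_k}\ \nabla\Phi(x^{(t)})^\top(v-x^{(t)})+\alpha\|v-x^{(t)}\|^2,\\ x^{(t+1)}&=x^{(t)}+\theta\,(v^{(t)}-x^{(t)}).\end{aligned}\tag{4}$$

To obtain $v^{(t)}$, form $x^{(t)}-\nabla\Phi(x^{(t)})/(2\alpha)$. Keep its entries in $R$ and its $k$ largest positive entries in $U$, or all positive ones if there are fewer. This takes linear time.

**Lemma 2.** *Suppose that $\Phi\ge0$ on $\mathcal C$, and that*

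$$\alpha\|c\|^2\le q(c)\le(\alpha/\theta)\|c\|^2$$

*for all $c$ supported on $R\cup U$ with at most $kT$ nonzero entries in $U$. Then $x^{(T)}\in\mathcal C_{kT}$, and*

$$\Phi(x^{(T)})\le\Phi(x^\circ)+e^{-\theta T}\Phi(x^{(0)})\qquad\text{for every }x^\circ\in\mathcal C_k.$$

*Proof.* By induction, $x^{(t)}\in\mathcal C_{kt}$. For $t<T$, write $x=x^{(t)}$ and $v=v^{(t)}$. The bounds on $q$ apply to both $v-x$ and $x^\circ-x$, so

$$\begin{aligned}\Phi(x^{(t+1)})-\Phi(x)&\le\theta\big(\nabla\Phi(x)^\top(v-x)+\alpha\|v-x\|^2\big)\\&\le\theta\big(\nabla\Phi(x)^\top(x^\circ-x)+\alpha\|x^\circ-x\|^2\big)\\&\le\theta\big(\Phi(x^\circ)-\Phi(x)\big).\end{aligned}$$

Thus $\Phi(x^{(T)})-\Phi(x^\circ)\le(1-\theta)^T(\Phi(x^{(0)})-\Phi(x^\circ))$, and $\Phi(x^\circ)\ge0$ gives the claim. ∎

### 2.2 Verification and fixing of indices

From now on,

$$\Gamma=24\kappa^3n,\qquad T=\lceil16\kappa\ln\Gamma\rceil .$$

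While $r>0$, let $\nu$ be the number of $j\in U$ with $x^*_j>r/\Gamma$. Since $x^*$ has at most $n$ nonzero entries, $\nu\ge1$. The algorithms know neither $r$ nor $\nu$.

A *trial with parameter $k$* computes a vector $c$ and a number $\eta$, and accepts or rejects them. We require two properties.

- **(T1)** If the trial accepts, then $\|c_U-x^*_U\|\le\eta\le r/(4\sqrt n)$.
- **(T2)** If $k\ge\nu$, then the trial accepts.

A *round* runs trials with $k=1,2,4,\dots$ until one accepts. It then appends to $S$ every $j\in U$ with $c_j>\eta$. We start with $S=\emptyset$ and perform rounds until $r=0$.

**Lemma 3.** *Under (T1) and (T2), the inclusion $S\subseteq\operatorname{supp}x^*$ is preserved and each round at least halves $r$. The sum of $k$ over all trials of all rounds is at most $4n(1+\log_2\Gamma)$.*

*Proof.* If $c_j>\eta$, then $x_j^*>0$ by (T1). A coordinate that stays in $U$ has $x^*_j\le2\eta$. Hence the new value of $r$ is at most $2\eta\sqrt n\le r/2$.

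By (T2), the parameters used in one round add up to less than $4\nu$. A coordinate $j$ is counted in $\nu$ only if $x^*_j\le r<\Gamma x^*_j$. Since $r$ halves, this happens in at most $1+\log_2\Gamma$ rounds, and only for the at most $n$ positive coordinates. ∎

To check (T2), we will use the following observation. If $k\ge\nu$, then deleting the $k$ largest entries of $x^*_U$, or of any subvector of it, leaves a vector $h$ with

$$\|h\|^2\le nr^2/\Gamma^2.\tag{5}$$

### 2.3 Update of the Cholesky factorization

Let $F$ be the set of $i$ whose coordinate $z_i$ is in $S$. Let $I$ be the set of $i$ whose coordinates $z_i,s_i$ are in $U$. We maintain

$$H'=H_{II}-H_{IF}H_{FF}^{-1}H_{FI},\qquad f'=f_I-H_{IF}H_{FF}^{-1}f_F .$$

Adding $z_i$ to $S$ is one step of Cholesky elimination. Adding $s_i$ deletes a row and a column of $H'$ and an entry of $f'$.

The eigenvalues of $H'$ lie in $[1/\rho,\rho]$, and $s_I^*=H'z_I^*+f'$. Therefore $x^*_U$ is the primal-dual solution of (1) with data $(H',f')$. Lemma 1(iii), applied to this reduced problem with no fixed coordinates, gives

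$$r^2/\kappa\le\|f'\|^2\le\kappa r^2.\tag{6}$$

In particular, $r=0$ exactly when $f'=0$.

The trial runs (4) on the reduced objective, with variables indexed by $I$, $R=\emptyset$, starting point $0$, $\alpha=1/(2\rho)$ and $\theta=1/\kappa$. From its output $z$, compute

$$s=H'z+f',\qquad m=\min(z,s),\qquad c=(z-m,\ s-m),\qquad\eta=\rho\|m\|,$$

where the minimum is componentwise. Accept if $\eta\le\|f'\|/(4\sqrt{\kappa n})$.

**Theorem 1.** *Problem (1) can be solved exactly and deterministically in $\frac13n^3+O(\kappa n^2\log^2(\kappa n))$ operations.*

*Proof.* We first check (T1). We have $c\ge0$, $\pi(c)=0$ and

$$H'(z-m)+f'-(s-m)=m-H'm.$$

Since $(1-\lambda)^2/\lambda\le\rho$ on $[1/\rho,\rho]$, Lemma 1(ii) for the reduced problem gives

$$\|c-x^*_U\|^2\le\rho\,(m-H'm)^\top(H')^{-1}(m-H'm)\le\eta^2 .$$

The acceptance test and (6) give $\eta\le r/(4\sqrt n)$.

For (T2), let $k\ge\nu$. Up to an additive constant, the reduced objective is

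$$\Phi(z)=\tfrac12(z-z_I^*)^\top H'(z-z_I^*)+(s_I^*)^\top z .$$

Let $z^\circ$ keep the $k$ largest entries of $z_I^*$. Then $\Phi(z^\circ)\le\rho nr^2/(2\Gamma^2)$ by (5), and $\Phi(0)\le\rho r^2/2$. Since $e^{-\theta T}\le\Gamma^{-2}$, Lemma 2 yields

$$\|z-z_I^*\|^2\le2\rho\,\Phi(z)\le2\kappa nr^2/\Gamma^2 .$$

Because $\min(z_I^*,s_I^*)=0$, we have $\|m\|\le2\rho\|z-z_I^*\|$. Hence

$$\eta\le\frac{2\kappa\sqrt{2\kappa n}\;r}{\Gamma}\le\frac r{4\kappa\sqrt n}\le\frac{\|f'\|}{4\sqrt{\kappa n}},$$

and the trial accepts.

In (4), the new gradient is $1-\theta$ times the old gradient plus $\theta(H'v^{(t)}+f')$. It costs $O(nk)$ operations, since $v^{(t)}$ has at most $k$ nonzero entries. By Lemma 3, all trials together cost $O(n^2T\log\Gamma)$.

An elimination step on a symmetric matrix of order $j$ costs $j^2+O(j)$ operations, and each order $j\le n$ occurs at most once. This adds $\frac13n^3+O(n^2)$. When $r=0$, the accumulated factor gives $z_F^*=-H_{FF}^{-1}f_F$ in $O(n^2)$ operations, and the other entries of $z^*$ are zero. ∎

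### 2.4 Update of the sketches

We now avoid forming $H'$. Let $L$ be the least integer with $2^L>n$, and put $\varepsilon=1/(4L)$. Then

$$(1-\varepsilon)^{2L}\ge\tfrac12,\qquad(1+\varepsilon)^{2L}\le2.\tag{7}$$

List $S$ in order of insertion. For $0\le\ell\le L$, let $S_\ell$ consist of its first $2^\ell\lfloor|S|/2^\ell\rfloor$ elements. Thus $S_0=S$, $S_L=\emptyset$ and $|S\setminus S_\ell|<2^\ell$. The block $D_\ell=S_\ell\setminus S_{\ell+1}$ has either $0$ or $2^\ell$ elements.

We store matrices $X_0,\dots,X_L$ with $2n+1$ columns, defined by

$$X_L=[E,\ g],\qquad X_\ell=G_\ell\,\Pi_\ell\,X_{\ell+1}\quad(\ell<L).\tag{8}$$

Here $\Pi_\ell$ is the orthogonal projector that annihilates exactly the span of the columns $D_\ell$ of $X_{\ell+1}$. We also store the pseudoinverse of this block of columns. The matrix $G_\ell$ has $p_\ell=C_1 2^\ell L^3$ rows and independent, uniformly random entries $\pm p_\ell^{-1/2}$, where $C_1$ is a large absolute integer constant. We write $X_\ell(c,\tau)$ for the product of $X_\ell$ with the vector $(c,\tau)$.

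All levels are built at the start. After each round, the levels whose set $S_\ell$ has changed are rebuilt from the top down, with fresh random matrices. If $S_\ell$ is unchanged, so are all higher sets. Thus (8) remains true.

Call a build of level $\ell$ *good* if

$$(1-\varepsilon)\|\Pi_\ell X_{\ell+1}(c,\tau)\|\le\|X_\ell(c,\tau)\|\le(1+\varepsilon)\|\Pi_\ell X_{\ell+1}(c,\tau)\|\tag{9}$$

for every $\tau$ and every $c$ with at most $2^{\ell+1}$ nonzero entries. Since (9) covers all sparse vectors, it may be applied to vectors that depend on the sketches.

**Lemma 4.** *As long as $S\subseteq\operatorname{supp}x^*$, the following statements hold.*

*(i) Given the past, each build is good with probability at least $1-1/(8n)$. There are at most $3n$ builds.*

*(ii) If all builds are good, then*

$$\tfrac12\,d_{S_\ell}(c,\tau)^2\le\|X_\ell(c,\tau)\|^2\le2\,d_{S_\ell}(c,\tau)^2\tag{10}$$

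*whenever $c$ has at most $2^{\ell+1}$ nonzero entries. For $\ell=L$, this holds for all $c$.*

*(iii) If all builds are good, they cost $\tilde O(n^\omega)$ operations in total.*

*Proof.* (i) We use the standard singular value bound for matrices with independent isotropic sub-Gaussian rows [21, Theorem 4.6.1]. It gives an absolute constant $C_0$ with the following property. If $G$ has $p$ rows and independent uniform entries $\pm p^{-1/2}$, and $V$ is a fixed subspace, then with probability at least $1-2e^{-t^2}$,

$$\big|\,\|Gv\|-\|v\|\,\big|\le C_0\,(\sqrt{\dim V}+t)\,p^{-1/2}\|v\|\qquad\text{for all }v\in V.$$

The vectors $\Pi_\ell X_{\ell+1}(c,\tau)$ in (9) lie in at most $(2n)^{2^{\ell+1}}$ subspaces, each of dimension at most $2^{\ell+1}+1$. These subspaces are determined before $G_\ell$ is drawn. Take $t^2=2^{\ell+1}\ln(2n)+\ln(16n)$ and use a union bound. Since $(\sqrt{\dim V}+t)^2=O(2^\ell L)$, our choice of $p_\ell$ gives (9).

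Level $\ell$ is built at most $1+n/2^\ell$ times. The total is at most $L+2n\le3n$.

(ii) We show by downward induction that $\|X_\ell(c,\tau)\|$ lies between $(1-\varepsilon)^{L-\ell}$ and $(1+\varepsilon)^{L-\ell}$ times $d_{S_\ell}(c,\tau)$. At level $L$ there is equality for every $c$. For $\ell<L$, with $y$ ranging over vectors supported on $D_\ell$,

$$\|\Pi_\ell X_{\ell+1}(c,\tau)\|=\min_y\|X_{\ell+1}(c+y,\tau)\|,\qquad d_{S_\ell}(c,\tau)=\min_y d_{S_{\ell+1}}(c+y,\tau).$$

The vector $c+y$ has at most $2^{\ell+1}+2^\ell\le2^{\ell+2}$ nonzero entries. The induction hypothesis and (9) prove the claim, and (7) gives (10).

(iii) By (10) and Lemma 1(i), the columns $D_\ell$ of $X_{\ell+1}$ are linearly independent. Their pseudoinverse is therefore obtained by inverting a positive definite matrix of order at most $2^\ell$. The rest of a build consists of a constant number of matrix products, in which two dimensions are $\tilde O(2^\ell)$ and the third is $\tilde O(n)$. Splitting into square blocks, one build costs $\tilde O(n2^{(\omega-1)\ell})$. Summing over all builds gives

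$$\sum_{\ell<L}\tilde O\big(n^22^{(\omega-2)\ell}\big)=\tilde O(n^\omega).\qquad∎$$

### 2.5 Solving the sketched problem

Assume for now that all builds are good. Put $\Delta=\|X_0(0,1)\|$. By (10) and Lemma 1(iii),

$$r^2/(2\rho)\le\Delta^2\le2\rho r^2.\tag{11}$$

Thus $\Delta$ measures the undecided part of the solution, and vanishes exactly when $r=0$.

At level $\ell$, the coordinates in $S\setminus S_\ell$ have not yet been eliminated. Their values may exceed $r$ by an arbitrary factor, so we need a starting point that already accounts for them. We obtain it by back substitution. Set $y^0=0$ and

$$y^{\ell+1}=y^\ell+\arg\min\{\|X_{\ell+1}(y^\ell+y,1)\|:\ y\text{ supported on }D_\ell\}.\tag{12}$$

Then $y^\ell$ is supported on $S\setminus S_\ell$. By (9),

$$\|X_{\ell+1}(y^{\ell+1},1)\|=\|\Pi_\ell X_{\ell+1}(y^\ell,1)\|\le(1-\varepsilon)^{-1}\|X_\ell(y^\ell,1)\|.$$

Hence (7) gives

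$$\|X_\ell(y^\ell,1)\|^2\le2\Delta^2.\tag{13}$$

With the stored pseudoinverses, computing $y^\ell$ costs $O(n2^\ell L^3)$ operations.

The trial with parameter $k$ is as follows. Take the least level $\ell$ with $2^\ell\ge kT$, or $\ell=L$ if there is none. Put $R=S\setminus S_\ell$ and

$$\Phi(x)=\|X_\ell(x,1)\|^2+\pi(x).$$

Run (4) from $y^\ell$ with $\alpha=1/(2\rho)$ and $\theta=1/(8\kappa)$. Let $c$ be the output and $\eta=\sqrt{2\rho\,\Phi(c)}$. Accept if

$$\Phi(c)\le\frac{\Delta^2}{64\kappa n}.$$

The function $\Phi$ need not be convex. The next proof shows that it is strongly convex along the sparse directions used by (4). For this purpose the coefficient of $\pi$ has been halved compared with (3), so that it absorbs the distortion in (10).

**Lemma 5.** *If all builds are good, this trial satisfies (T1) and (T2), and costs $O(nkT^2L^3)$ operations.*

*Proof.* Write $d=d_{S_\ell}$. Let $w$ be supported on $R\cup U$, with at most $kT$ nonzero entries in $U$. Either $\ell=L$ or $w$ has at most $2^{\ell+1}$ nonzero entries, so (10) applies to $w$.

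The quadratic part of $\Phi$ is $q(w)=\|X_\ell(w,0)\|^2+\pi(w)$. By Lemma 1(i) and $|\pi(w)|\le\|w\|^2/2$,

$$q(w)\ge\tfrac12\big(d(w,0)^2+2\pi(w)\big)\ge\frac{\|w\|^2}{2\rho},$$

$$q(w)\le2\big(d(w,0)^2+2\pi(w)\big)-3\pi(w)\le4\rho\|w\|^2 .$$

Also, $\pi\ge0$ on $\mathcal C$, so $\Phi\ge0$ there. The hypotheses of Lemma 2 therefore hold, and $c\in\mathcal C_{kT}$.

By Lemma 1(ii) and (10),

$$\|c_U-x_U^*\|^2\le\rho\big(d(c,1)^2+2\pi(c)\big)\le2\rho\,\Phi(c)=\eta^2 .$$

If the trial accepts, (11) gives $\eta^2\le r^2/(16n)$. This proves (T1).

Now let $k\ge\nu$. Let $x^\circ$ consist of $x_R^*$ and the $k$ largest entries of $x_U^*$, and let $h$ be the rest of $x^*_U$. Then $\pi(x^\circ)=\pi(h)=0$ and $d(x^\circ,1)=d(h,0)$. By (10), Lemma 1(i), (5) and (11),

$$\Phi(x^\circ)\le2\rho\|h\|^2\le\frac{4\kappa n\Delta^2}{\Gamma^2}.$$

By (13), $\Phi(y^\ell)\le2\Delta^2$. Since $e^{-\theta T}\le\Gamma^{-2}$, Lemma 2 gives

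$$\Phi(c)\le\frac{(4\kappa n+2)\Delta^2}{\Gamma^2}\le\frac{\Delta^2}{96\kappa^5n}.$$

The trial accepts, which proves (T2).

Finally, $2^\ell\le2kT$, so $X_\ell$ has $O(kTL^3)$ rows. Each of the $T$ steps needs one product with $X_\ell$ and one with its transpose. This dominates the cost of (12). ∎

The complete method is as follows.

> **Algorithm 1.** Input: $E$, $g$, $\rho$.
>
> 1. Set $S=\emptyset$ and build the sketches (8).
> 2. While $\|X_0(0,1)\|>0$:
>    - run the trial of Section 2.5 with $k=1,2,4,\dots$ until it accepts some $(c,\eta)$;
>    - append to $S$ every $j\in U$ with $c_j>\eta$;
>    - rebuild the levels whose set $S_\ell$ has changed.
> 3. Solve $E_Sx_S=-g$ and set the other entries of $x$ to zero. Return $x$ if it satisfies (2).

**Theorem 2.** *Suppose that $E\in\mathbb R^{n\times2n}$ satisfies (3) with $\rho=\sqrt\kappa$, and that (2) has a solution. Then that solution can be computed exactly in an expected $\tilde O(n^\omega+\kappa^2n^2)$ operations, by an algorithm whose output is always correct. In particular, this bound holds for problem (1), for every $f\in\mathbb R^n$.*

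*Proof.* Lemma 1(ii) with $S=\emptyset$ shows that the solution of (2) is unique.

As long as the builds are good, Lemmas 3 and 5 keep $S$ inside $\operatorname{supp}x^*$. By Lemma 4(i), all builds are therefore good with probability at least $5/8$. On this event, the builds cost $\tilde O(n^\omega)$, and the trials cost

$$O(nT^2L^3)\cdot4n(1+\log_2\Gamma)=\tilde O(\kappa^2n^2).$$

By (11), the loop ends with $r=0$, so $x^*$ is supported on $S$. The columns of $E_S$ are independent by Lemma 1(i). Step 3 thus recovers $x^*$ from the normal equations in $\tilde O(n^\omega)$ operations.

Restart with fresh randomness if a run exceeds this operation bound, meets an undefined operation, or fails the final test. Every returned vector satisfies (2), and the expected number of runs is at most $8/5$. For problem (1), forming $E$ and $g$ costs another $\tilde O(n^\omega)$ operations. ∎

## 3 An application to ALM and related problems

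Consider the convex QP

$$\min\{\tfrac12z^\top Qz+p^\top z\mid Az=b,\ z\ge0\},$$

where $A$ has at most $n$ rows. The case $Q=0$ is LP. With penalty parameter $\beta>0$, proximal parameter $\delta>0$ and current iterate $(\bar z,\bar\lambda)$, the proximal ALM solves (1) with

$$H=Q+\beta A^\top A+\delta I,\qquad f=p-A^\top\bar\lambda-\beta A^\top b-\delta\bar z .$$

Given upper bounds for the two norms, we may take $\kappa=1+(\|Q\|+\beta\|A\|^2)/\delta$. By Theorem 2, every exact outer iteration costs an expected $\tilde O(n^\omega+\kappa^2n^2)$ operations. This is uniform over all iterates, however degenerate the subproblems become near the optimum.

**Corollary 1.** *The following problems can be solved exactly within the stated expected numbers of operations.*

*(i) Minimizing $\frac12z^\top Hz+f^\top z+\sum_i\gamma_i|z_i|$ over $\mathbb R^n$, with $\gamma\ge0$: $\tilde O(n^\omega+\kappa^2n^2)$.*

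*(ii) Minimizing $\frac12z^\top Hz+f^\top z$ over a box $l\le z\le u$: $\tilde O(n^\omega+\kappa^2n^2)$.*

*(iii) Finding $z\ge0$ with $s=Mz+f\ge0$ and $z^\top s=0$, where $M$ need not be symmetric, $M+M^\top\succeq2I$ and $\|M\|\le\Lambda$: $\tilde O(n^\omega+\Lambda^8n^2)$, with $\kappa$ replaced by $\Lambda$ in the logarithms.*

*Proof.* Problems (i) and (ii) both reduce to

$$\min_{a,a'\ge0}\ \tfrac12(a-a')^\top K(a-a')+p^\top a+p'^\top a',\qquad p+p'\ge0.\tag{14}$$

For (i), take $K=H$, $p=\gamma+f$, $p'=\gamma-f$ and $z=a-a'$. For (ii), take the Lagrangian dual, with $K=H^{-1}$, $p=-Kf-l$, $p'=Kf+u$ and $z=K(a-a'-f)$. In both cases (14) has a minimizer.

Subtracting $\min(a,a')$ from both vectors does not increase the objective, so some minimizer has $a^\top a'=0$. Add the term $a^\top a'/\rho$, which is nonnegative on the orthant. That minimizer remains optimal. The new Hessian acts as $I/\rho$ on vectors $(v,v)$ and as $2K-I/\rho$ on vectors $(v,-v)$. Its eigenvalues lie in $[1/\rho,2\rho]$, so Theorem 2 applies with $2n$ variables and condition number $2\kappa$.

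In (iii), a solution exists because $M$ is positive definite [22]. Take $E=[M,-I]$ and $g=f$. For $x=(z,s)$ and $w=s-Mz$,

$$\|Ex\|^2+2\pi(x)=\|w\|^2+2z^\top Mz+2z^\top w\ge\tfrac13(\|w\|^2+\|z\|^2)\ge\frac{\|x\|^2}{9\Lambda^2}.$$

The left side is at most $3\Lambda^2\|x\|^2$. Thus (3) holds with $\rho=9\Lambda^2$, and Theorem 2 applies. ∎

## 4 Comparison with homotopy tracking

Given a warm start $\hat z>0$, the homotopy of [2] sets $w=-H\hat z-f$. It follows the minimizer $z(t)$ of (1) with linear term $f+tw$, from $z(1)=\hat z$ to $z(0)=z^*$, changing one index at each step. Good conditioning and a nearly correct active set do not make this path short. The following example is a rescaled, symmetric version of the classical exponential constructions [5].

**Proposition 1.** *For every $n\ge2$ and $\kappa>1$, there are $H$, $f$ and $\hat z>0$ such that $H$ has condition number at most $\kappa$, the supports of $\hat z$ and $z^*$ differ in one index, and all $2^n$ supports occur along $z(t)$.*

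*Proof.* Let $C$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $2\sigma$, where $\sigma>0$ is small. The matrix $H=(I+C)^{-1}(I-C)$ is symmetric and tends to $I$ as $\sigma\to0$.

Write $u=z-s$ for complementary $z,s\ge0$, so that $|u|=z+s$. The optimality conditions for the linear term $-(I+C)^{-1}q$ are then equivalent to $u=C|u|+q$. Take

$$q(t)=\big(\sigma(2t-1),\,-\sigma^2,\,\dots,\,-\sigma^n\big),\qquad u_j=\sigma^jv_j .$$

With $v_{n+1}=0$, the equations become

$$v_1=2t-1+2\sigma^2|v_2|,\qquad v_j=2|v_{j-1}|-1+2\sigma^2|v_{j+1}|\quad(2\le j\le n).$$

Consider this system at $\sigma=0$. For $t=1$ its solution is $(1,\dots,1)$, and for $t=0$ it is $(-1,1,\dots,1)$. Every strict sign pattern occurs for some $t\in(0,1)$: choose $v_n=\pm\frac12$ and then $v_{j-1}=\pm(1+v_j)/2$, with the desired signs.

For a fixed sign pattern the system is linear, and it is unit triangular at $\sigma=0$. Each of these finitely many solutions therefore persists, at the same $t$ and with the same signs, for small $\sigma>0$. Take $f=-(I+C)^{-1}q(0)$, and let $\hat z$ be the solution $u$ at $t=1$. Then $\hat z>0$ and $f+tw=-(I+C)^{-1}q(t)$, which proves the claim. ∎

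On these instances homotopy tracking makes at least $2^n-1$ index changes. The method of Theorem 1 makes at most $n$ elimination steps.

## 5 Conclusion

A well-conditioned nonnegative QP can be solved exactly in matrix multiplication time, whatever its linear term. Sparse gradient steps find the largest undecided variables, an error bound fixes them permanently, and a hierarchy of sketches shares the linear algebra among all rounds. Without fast multiplication or randomness, the leading cost is that of one Cholesky factorization.

The dependence on $\kappa$ is polynomial, so for very ill-conditioned Hessians variable fixing with an interior-point solver retains the better bound. The results concern exact arithmetic. We have not analyzed bit complexity or floating-point stability, and we report no experiments. It remains open whether $\kappa^2$ in Theorem 2 can be lowered to $\sqrt\kappa$, and whether the same bound can be attained deterministically.

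## References

1. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1, 97–116 (1976)
2. Wang, G., Yu, B.: PAL-Hom method for QP and an application to LP. arXiv:1703.05010 (2017)
3. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
4. Lee, Y.T., Song, Z., Zhang, Q.: Solving empirical risk minimization in the current matrix multiplication time. COLT (2019). arXiv:1905.04447
5. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. 19, 213–219 (1980)
6. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. ICML (2012)
7. Pang, J.S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Study 25, 13–27 (1985)
8. Radons, M.: Direct solution of piecewise linear systems. Theoret. Comput. Sci. 626, 97–109 (2016)
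9. Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. 34, 250–256 (1986)
10. Granot, F., Skorin-Kapov, J.: Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. Math. Program. 46, 225–236 (1990)
11. Dadush, D., Natura, B., Végh, L.A.: Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. FOCS (2020). arXiv:2009.04942
12. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390 (2026)
13. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026)
14. Bunch, J.R., Hopcroft, J.E.: Triangular factorization and inversion by fast matrix multiplication. Math. Comp. 28, 231–236 (1974)
15. Allen-Zhu, Z., Hazan, E., Hu, W., Li, Y.: Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. NIPS (2017)
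16. El Ghaoui, L., Viallon, V., Rabbani, T.: Safe feature elimination in sparse supervised learning. Pac. J. Optim. 8, 667–698 (2012)
17. Orlin, J.B.: A faster strongly polynomial minimum cost flow algorithm. Oper. Res. 41, 338–350 (1993)
18. Duersch, J.A., Gu, M.: Randomized QR with column pivoting. SIAM J. Sci. Comput. 39, C263–C291 (2017)
19. Martinsson, P.G., Quintana-Ortí, G., Heavner, N., van de Geijn, R.: Householder QR factorization with randomization for column pivoting (HQRRP). SIAM J. Sci. Comput. 39, C96–C115 (2017)
20. Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms 1, 301–358 (1980)
21. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
22. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. Academic Press (1992)
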